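# A Proximal Stochastic Quasi-Newton Algorithm with Near-Optimal Dependence on the Curvature Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex objectives formed by an average of $n$ smooth convex functions and a convex regularizer. Luo, Chen, Zhang and Li proved that a proximal stochastic quasi-Newton method converges linearly on such problems, at a cost at least proportional to the condition number $\kappa$. Accelerated variance reduction halves the error with $O(n+\sqrt{n\kappa})$ component queries. Let $\kappa_k$ be the condition number that remains when smoothness is ignored along the best choice of $k$ directions. We give a proximal stochastic quasi-Newton method that halves the error with
$$\tilde O\Big(\min_{k\ge0}\big\{n(k+1)+\sqrt{n\kappa_k}\big\}\Big)$$
expected queries. It knows neither $k$ nor the directions, and it needs no assumption on the variation of the Hessians. For every prescribed profile $(\kappa_k)$ bounded below by 3, we prove that this bound is optimal in high dimension up to logarithmic factors, even among randomized algorithms that see component Hessians.

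## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
in which the $f_i$ are smooth and convex, $R$ is convex, and $P$ is strongly convex. Least squares and logistic regression with an elastic net penalty are standard examples. We measure cost by the number of component queries per halving of the error. We write $\kappa$ for the condition number, and $\tilde O$ hides logarithmic factors.

Among first-order methods, Prox-SVRG has cost $O(n+\kappa)$ (Xiao and Zhang, 2014). Acceleration reduces this to $O(n+\sqrt{n\kappa})$ (Allen-Zhu, 2018), which is optimal in high dimension if only $n$ and $\kappa$ are specified (Woodworth and Srebro, 2016; Arjevani and Shamir, 2017). Cutting-plane methods have cost $\tilde O(nd)$ (Vaidya, 1996).

Quasi-Newton methods try to do better by adapting the metric. Luo et al. (2016) combined Prox-SVRG with diagonal-plus-rank-one metrics and proved linear convergence. If the metrics have eigenvalues in $[\gamma,\Gamma]$, their Theorem 2 requires stages of length at least $8(\Gamma/\gamma)^2\kappa$, so the metric enters only as a penalty. Song et al. (2024) prove linear convergence of a single-loop method. Guarantees that show a gain use further regularity, such as Lipschitz Hessians for local superlinear rates (Liu, Luo and Low, 2024), or comparability of the Hessians at different points (Sun et al., 2025).

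For quadratics, a few directions of large curvature are known to be harmless. Conjugate gradients removes $k$ outlying eigenvalues at an additive cost of $k$ iterations (Axelsson and Lindskog, 1986), and Gonen et al. (2016) obtain a related bound for ridge regression. Extensions beyond quadratics assume a known matrix comparable to all the Hessians (Doikov and Rodomanov, 2023) or Lipschitz Hessians (Liu et al., 2023).

For general convex functions, the closest result we know is that of Gladin et al. (2021). When the $k$ directions are given, they nest an accelerated method inside a cutting-plane method. Its cost is the *product* $\tilde O(k(n+\sqrt{n\kappa_k}))$, where $\kappa_k$ is the condition number in the other directions. Bubeck and Lee (2016) also combine gradient methods with cutting planes.

We show that the product can be replaced by a sum, and that the directions need not be given. Under assumptions weaker than those of Luo et al., one algorithm has cost
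$$O\big((n+nk\log\kappa+\sqrt{n\kappa_k})\log\kappa\big)\quad\text{simultaneously for all }k$$
(Theorem 2). Up to logarithms, $k=0$ gives the accelerated bound and $k=d$ gives the cutting-plane bound. Intermediate values can beat both by a polynomial factor:

- If $\kappa_k=O(1+\kappa/(k+1)^\beta)$ for some $\beta>0$, the number of passes over the data falls from $1+(\kappa/n)^{1/2}$ to $\tilde O(1+(\kappa/n)^{1/(2+\beta)})$. The product bound gives no gain when $\beta\le2$.
- For $n=1$ the cost is $\tilde O(1+k+\sqrt{\kappa_k})$. This extends the conjugate gradient bound to all smooth strongly convex functions, and we are not aware of an earlier proof even in this case.

Theorem 3 is a matching lower bound. Corollary 1 gives a corresponding gain in arithmetic time for regularized linear models.

Several ingredients are borrowed. The inner loop uses scaled proximal SVRG steps as in Luo et al., with the pull toward the snapshot of Allen-Zhu (2018). The outer loop draws on inexact proximal acceleration (Lin et al., 2015) and bundle-level methods (Lan, 2015). Its centers come from a regularized version of the inscribed ellipsoid method (Tarasov et al., 1988), with a potential familiar from Byrd and Nocedal (1989) and Crammer et al. (2008). The lower bound adapts the hidden chains of Woodworth and Srebro (2016) and Arjevani and Shamir (2017).

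## 2 Notation and Preliminaries

For $H\succ0$, let $\|v\|_H^2=v^THv$ and
$$\operatorname{prox}_Q^H(x)=\operatorname*{argmin}_v\;Q(v)+\tfrac12\|v-x\|_H^2.$$

**Assumption 1.** Each $f_i$ is convex with Lipschitz gradient. The function $R$ is proper, closed and convex. The sum $P$ is $\mu$-strongly convex for a known $\mu>0$.

Let $x_*$ be the minimizer and $P_*=P(x_*)$. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. Values and scaled proximal mappings of $R$ require no queries, and we take them to be exact. Our metrics are multiples of the identity plus a matrix of low rank $m$. For these, the scaled mapping reduces to an $m$-dimensional equation involving the ordinary proximal mapping (Becker et al., 2019).

For a subspace $V$, let $L_i(V)$ be the least $L\ge0$ such that
$$f_i(x+v)\le f_i(x)+\nabla f_i(x)^Tv+\tfrac L2\|v\|^2\qquad\text{for all }x\in\mathbb R^d,\ v\perp V.$$
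Fix positive sampling probabilities $p_1,\dots,p_n$. The *curvature profile* is the nonincreasing sequence
$$\kappa_k=\min_{\dim V\le k}\ \max_i\ \frac{L_i(V)}{np_i\mu}.\tag{2}$$
The minimum exists because $L_i(V)$ is lower semicontinuous in the orthogonal projector onto $V$.

For the choice $p_i\propto L_i(\{0\})$ made by Luo et al., $\kappa_0$ is their $L_Q/\mu$. If $p$ is uniform and $\nabla^2f_i(x)\preceq A$ for all $i$ and $x$, with $A$ possibly unknown, then $\mu\kappa_k$ is at most the $(k+1)$st largest eigenvalue of $A$. No matching lower bound on the Hessians is required.

From now on $\kappa=\max\{2,\kappa_0\}$. Averaging over $i$ gives
$$F(v)\le F(a)+\nabla F(a)^T(v-a)+\tfrac{\mu\kappa}2\|v-a\|^2.\tag{3}$$

## 3 The Proximal Stochastic Quasi-Newton Algorithm

The method maintains a best point $x$, a center $z$ and a metric $H$. It works on a proximal subproblem at a point between $x$ and $z$ until it finds a better point, a direction of excessive curvature, or a hyperplane through $z$. These outcomes update $x$, $H$ and $z$, respectively.

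We first describe the centers. A *cut* is a pair $(g,c)$ with $g\ne0$. Given $\sigma>0$, a point $z_0$ and a set $\mathcal C$ of cuts, call $(z,M)$ *admissible* if $M\succ0$ and
$$g^T(c-z)\ge\sigma\|g\|_M\qquad\text{for all }(g,c)\in\mathcal C.\tag{4}$$
Thus an ellipsoid centered at $z$ lies in all the halfspaces. Define
$$\Psi(z,M)=\frac{\|z-z_0\|^2}{\sigma^2}+\operatorname{tr}M-\ln\det M-d\ \ge\ \frac{\|z-z_0\|^2}{\sigma^2}.$$
Let $\Psi_{\mathcal C}$ be its minimum over admissible pairs, or $+\infty$ if there are none. For $\mathcal C=\emptyset$ the minimum is zero, attained at $(z_0,I)$.

**Lemma 1.** Let $T\ge1$ and $|\mathcal C|\le40T$. Without queries, one can either find an admissible pair with $\Psi\le\min\{5T,\Psi_{\mathcal C}+\frac1{10}\}$, or certify that $\Psi_{\mathcal C}>5T-\frac1{10}$. In an orthonormal basis of the span of the normals, this takes $T^{O(1)}$ arithmetic operations.

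*Proof.* Normalize so that $z_0=0$, $\sigma=1$ and the normals are unit vectors. Let $G$ be their span. Project $z$ onto $G$, and replace $M$ by the direct sum of its $G$-block and the identity. This preserves (4) and, by Fischer's determinant inequality, does not increase $\Psi$. Writing the block as $S^2$ with $S\succ0$ gives a convex program in $O(T^2)$ variables.

On $\{\Psi\le6T\}$ we have $\|z\|,\|S\|=O(\sqrt T)$ and $S\succeq e^{-O(T)}I$. Suppose $\Psi_{\mathcal C}\le5T$. Multiplying an optimal $S$ by $1-1/(2000T)$ raises $\Psi$ by less than $1/20$ and gives every constraint a slack of at least $e^{-O(T)}$. So the admissible pairs within $1/10$ of the optimum contain a ball of radius $e^{-O(T)}$, and the ellipsoid method finds one in $T^{O(1)}$ operations.

Run the method for that long. Return its best admissible pair if the value is at most $5T$, and report the second alternative otherwise. ∎

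**Algorithm 1 (outer loop).** The inputs are $\mu$, $p$, a point $\tilde x_0\in\operatorname{dom}R$ and a positive number $\Delta_0\ge P(\tilde x_0)-P_*$. Set $x=\tilde x_0$ and $T=1$. Stage $s=1,2,\dots$ uses $\Delta=2^{1-s}\Delta_0$ and proceeds as follows.

1. Start a *run* by setting
$$z=z_0=x,\quad\lambda=\mu T^2,\quad H=\lambda I,\quad\delta=\frac{\Delta}{4T},\quad\sigma^2=\frac{\Delta}{2\mu T},\quad\mathcal C=\emptyset.$$
2. Call Algorithm 2 with $q=(1-1/T)x+z/T$.
3. If it returns a *descent point* $a$, set $x=a$ and go to 2.
4. If it returns a *curvature vector* $u$, set $H\leftarrow H+uu^T$. If this is the $(T+1)$st such update in the run, double $T$ and go to 1. Otherwise go to 2.
5. If it returns a *normal* $g\ne0$, add $(g,z)$ to $\mathcal C$ and apply Lemma 1. If a pair is found, take its center as $z$ and go to 2.
6. If the normal is zero, or Lemma 1 finds no pair, end the stage with $\tilde x_s=x$.

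The inner loop checks curvature against a snapshot $a$. To *test* a pair $(i,y)$, compute
$$b=\nabla f_i(y)-\nabla f_i(a),\qquad e=f_i(a)-f_i(y)-\nabla f_i(y)^T(a-y)\ge0.$$
The test passes if
$$\|b\|_{H^{-1}}^2\le2n^2p_i\,e.\tag{5}$$
If a test fails, Algorithm 2 immediately returns the curvature vector $u=b/\|b\|_{H^{-1}}$.

**Algorithm 2 (inner loop).** Let $\Phi(v)=P(v)+\frac12\|v-q\|_H^2$. Set $a=x$ and repeat the following *epoch*.

1. Compute $P(a)$ and $\nabla F(a)$. If $P(a)\le P(x)-\delta/2$, return the descent point $a$.
2. Compute the minimizer $a^+=\operatorname{prox}_R^H(q-H^{-1}\nabla F(a))$ of
$$\psi(v)=F(a)+\nabla F(a)^T(v-a)+R(v)+\tfrac12\|v-q\|_H^2.$$
If $\psi(a^+)\ge P(x)-\delta$, return the normal $g=H(q-a^+)$.
3. Set $w_0=a$ and write $y_t=(a+w_t)/2$. For $t=0,\dots,4n-1$, draw $i\sim p$, test $(i,y_t)$, and set
$$v_t=\nabla F(a)+\frac{\nabla f_i(y_t)-\nabla f_i(a)}{np_i},\qquad w_{t+1}=\operatorname{prox}^H_{R/(n+1)}\Big(\frac{nw_t+q-H^{-1}v_t}{n+1}\Big).$$
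4. Let $\bar y=\frac1{4n}\sum_{t=1}^{4n}y_t$ and test $(i,\bar y)$ for every $i$. If $\Phi(\bar y)<\Phi(a)$, set $a=\bar y$.

An epoch uses $O(n)$ queries. As in Luo et al., no table of component gradients is kept. Apart from $p$, the method stores $O(Td)+T^{O(1)}$ numbers.

## 4 Convergence Analysis

We begin with the metric. The curvature vectors need not lie in the subspace that attains (2), but they are close enough to it that only a few can occur.

**Theorem 1.** After $m$ updates in a run,
$$\lambda I\preceq H\preceq(\lambda+m\mu\kappa)I,\qquad\det(H/\lambda)=2^m.$$
If $0\le k\le d$ and $T^2\ge2\kappa_k/n$, then $m\le12k\ln(12\kappa)$.

*Proof.* Each update has $u^TH^{-1}u=1$, so it doubles the determinant.

Let $V$ attain (2), enlarged if necessary to dimension $k$, and let $\Pi$ project onto $V^\perp$. Consider a test $(i,y)$. The difference between $f_i$ and its tangent at $y$ is nonnegative, and it has value $e$ and gradient $-b$ at $a$. Evaluating it at $a+t\Pi b$ gives
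$$0\le e-t\|\Pi b\|^2+\tfrac12L_i(V)t^2\|\Pi b\|^2\qquad\text{for all }t\ge0.$$
Hence $\|\Pi b\|^2\le2L_i(V)e$. If the test fails, it follows that
$$\|\Pi u\|^2\le\frac{L_i(V)}{n^2p_i}\le\frac{\mu\kappa_k}{n}.$$
The same argument with $V=\{0\}$ gives $\|u\|^2\le\mu\kappa$, which proves the eigenvalue bounds.

Now suppose $T^2\ge2\kappa_k/n$. Choose an orthonormal basis whose first $k$ vectors span $V$. The first $k$ diagonal entries of $H/\lambda-I$ sum to at most $m\kappa$, and the others sum to at most $m/2$. Hadamard's inequality and the arithmetic–geometric mean inequality give
$$2^m\le(1+\kappa m/k)^k\exp(m/2),$$
where the first factor is absent if $k=0$. In that case $m=0$. Otherwise put $t=m/k$. Since $\ln2-\frac12>\frac16$,
$$t/6\le\ln(1+\kappa t)\le\ln(12\kappa)+\ln(1+t/12)\le\ln(12\kappa)+t/12.$$
Thus $t\le12\ln(12\kappa)$. ∎

The usual SVRG analysis does not apply to Algorithm 2, because components that are not sampled may violate (5). We compare the epoch with one run on surrogate functions that never violate it.

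**Lemma 2.** Let $\Phi_*=\min\Phi$. Conditionally on the past, an epoch that reaches step 3 has probability at least $1/7$ of either returning a curvature vector or producing $\bar y$ with
$$\Phi(\bar y)-\Phi_*\le\tfrac78(\Phi(a)-\Phi_*).$$

*Proof.* Put
$$D_i(v)=f_i(v)-f_i(a)-\nabla f_i(a)^T(v-a),\qquad Q_i(v)=\tfrac12n^2p_i\|v-a\|_H^2.$$
Let $\hat D_i$ be the largest convex function below both $D_i$ and $Q_i$. It is finite and nonnegative, and it vanishes at $a$. Set $\hat D=\frac1n\sum_i\hat D_i$ and $\hat\Phi=\psi+\hat D$. Then $\hat\Phi\le\Phi$ and $\hat\Phi(a)=\psi(a)=\Phi(a)$.

An affine function $v\mapsto b^T(v-a)-e$ lies below $Q_i$ exactly when (5) holds. This has two consequences.

- If $(i,y)$ passes the test, the tangent of $D_i$ at $y$ lies below $\hat D_i$. So $\hat D_i$ and $D_i$ have the same value and gradient at $y$.
- At any point $y$, each $b\in\partial\hat D_i(y)$ satisfies (5) with $e=b^T(y-a)-\hat D_i(y)$.

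Consider step 3 without tests, with $\nabla f_i(y_t)-\nabla f_i(a)$ replaced by the least-norm subgradient $b$ of $\hat D_i$ at $y_t$. Use the same random indices. This surrogate epoch agrees with the real one until a test fails. We now analyze its iterates.

Let $w_*$ minimize $\hat\Phi$, and put $r_t=\|w_t-w_*\|_H^2$. The point $w_{t+1}$ minimizes $b^Tv/(np_i)+\psi(v)+\frac n2\|v-w_t\|_H^2$. Strong convexity and Young's inequality give
$$\frac{b^T(w_t-w_*)}{np_i}+\psi(w_{t+1})-\psi(w_*)\le\frac n2(r_t-r_{t+1})+\frac{\|b\|_{H^{-1}}^2}{2n^3p_i^2}.$$
By (5), the last term is at most $e/(np_i)$. Since $w_t-y_t=y_t-a$,
$$b^T(w_t-w_*)=b^T(y_t-a)+b^T(y_t-w_*)\ge e+2\hat D_i(y_t)-\hat D_i(w_*).$$
The terms in $e$ cancel, and taking expectations gives
$$\mathbb E\big[2\hat D(y_t)+\psi(w_{t+1})\big]-\hat\Phi(w_*)\le\tfrac n2\,\mathbb E[r_t-r_{t+1}].$$
Sum over $0\le t<4n$. We have $\hat D(y_0)=0$ and
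$$2\hat D(y_{4n})\le\tfrac n4\|w_{4n}-a\|_H^2\le\tfrac n2(r_{4n}+r_0).$$
Therefore
$$\frac1{4n}\sum_{t=1}^{4n}\mathbb E\big[2\hat D(y_t)+\psi(w_t)\big]\le\hat\Phi(w_*)+\frac{r_0}4.$$

Let $G=\Phi(a)-\hat\Phi(w_*)$. Strong convexity gives $r_0\le2G$, and convexity gives $2\psi(y_t)\le\psi(w_t)+\Phi(a)$. By Jensen's inequality,
$$\mathbb E\big[\hat\Phi(\bar y)-\hat\Phi(w_*)\big]\le G/2+r_0/8\le3G/4.$$
The variable in brackets is nonnegative. By Markov's inequality it is at most $7G/8$ with probability at least $1/7$.

On that event, either a test in the real epoch fails, or the epochs agree and all tests at $\bar y$ pass. In the latter case $\Phi(\bar y)=\hat\Phi(\bar y)\le\Phi(a)-G/8$. Since $G\ge\Phi(a)-\Phi_*$, the claim follows. ∎

Call a run *valid* if $P(z_0)-P_*\le\Delta$.

**Lemma 3.** In a valid run, each call to Algorithm 2 uses $O(n\log(\kappa T))$ queries in conditional expectation.

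*Proof.* Let $\rho^2=2\Delta/\mu$. Both $x$ and $z_0$ lie within $\rho$ of $x_*$, and $\|z-z_0\|^2\le5T\sigma^2=\frac54\rho^2$. Hence $\|x-q\|\le4\rho/T$. At a call there have been at most $T$ updates, so $H\preceq2\mu\kappa T^2I$ by Theorem 1. Consequently
$$\Phi(x)-\Phi_*\le\Delta+\tfrac12\|x-q\|_H^2\le33\kappa\Delta.$$

If an epoch reaches step 3, then $\psi(a)\ge P(a)>P(x)-\delta/2$ and $\psi(a^+)<P(x)-\delta$. Take $t=1/(1+\kappa)$. By (3), $H\succeq\mu I$ and the strong convexity of $\psi$,
$$\Phi_*\le\Phi(a+t(a^+-a))\le\Phi(a)-\frac{t\delta}2+\frac{\kappa t^2-t(1-t)}2\|a^+-a\|_H^2.$$
The last term is zero. Thus the call continues only while
$$\Phi(a)-\Phi_*\ge\frac{\Delta}{8T(1+\kappa)}.$$
The value $\Phi(a)$ never increases. So the call ends after $O(\log(\kappa T))$ occurrences of the event in Lemma 2, each of which takes at most seven epochs in expectation. ∎

The next two lemmas control the outer loop. Each cut raises $\Psi_{\mathcal C}$ by a constant, whereas $\Psi_{\mathcal C}$ stays small as long as the error exceeds $\Delta/2$.

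**Lemma 4.** Let $(z,M)$ be admissible for $\mathcal C$ with $\Psi(z,M)\le\Psi_{\mathcal C}+\frac1{10}$. Adding any cut $(g,z)$ increases $\Psi_{\mathcal C}$ by more than $1/8$.

*Proof.* Normalize so that $z_0=0$ and $\sigma=1$. Let $(z',M')$ be admissible after the cut is added. If no such pair exists, there is nothing to prove. By simultaneous diagonalization, write $M'=AA^T$ and $M=A\Lambda^2A^T$, with $\Lambda$ positive diagonal. Put $\bar z=(z+z')/2$, $h=(z-z')/2$ and
$$M_1=A\Big(\frac{I+\Lambda}2\Big)^2A^T,\qquad M_2=A\Lambda A^T+hh^T.$$

Both $(\bar z,M_1)$ and $(\bar z,M_2)$ are admissible for $\mathcal C$. Indeed, for an old cut $(b,c)$, let
$$s=b^T(c-z)\ge\|\Lambda A^Tb\|,\qquad s'=b^T(c-z')\ge\|A^Tb\|.$$
The triangle inequality gives $\|b\|_{M_1}\le(s+s')/2$. The Cauchy–Schwarz inequality gives
$$\|b\|_{M_2}^2\le ss'+(s-s')^2/4=(s+s')^2/4.$$

Next, $\Lambda\preceq((I+\Lambda)/2)^2\preceq(I+\Lambda^2)/2$ and $\|\bar z\|^2+\|h\|^2=(\|z\|^2+\|z'\|^2)/2$. Computing the determinants, we obtain for $j=1,2$
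$$\Psi_{\mathcal C}\le\Psi(\bar z,M_j)\le\tfrac12\big(\Psi(z,M)+\Psi(z',M')\big)-\omega_j,$$
where
$$\omega_1=\sum_l\ln\frac{(1+\Lambda_{ll})^2}{4\Lambda_{ll}},\qquad\omega_2=\ln\big(1+\|\Lambda^{-1/2}A^{-1}h\|^2\big).$$

If some $\Lambda_{ll}\ge2$, then $\omega_1\ge\ln(9/8)$. Otherwise use the new constraint $2g^Th\ge\|A^Tg\|$. It implies $\|A^{-1}h\|\ge1/2$, so $\omega_2\ge\ln(9/8)$. In both cases
$$\Psi(z',M')\ge\Psi_{\mathcal C}+2\ln(9/8)-\tfrac1{10}>\Psi_{\mathcal C}+\tfrac18.\qquad∎$$

**Lemma 5.** If a valid run ends the stage, then $P(x)-P_*\le\Delta/2$.

*Proof.* Suppose not. Since $P(x)$ never increases, $P(x)-P_*>\Delta/2$ throughout the run.

Consider a call that returns $g=H(q-a^+)$. This vector is a subgradient at $a^+$ of the minorant $v\mapsto F(a)+\nabla F(a)^T(v-a)+R(v)$ of $P$. Hence, for all $v$,
$$P(v)\ge\psi(a^+)+\tfrac12\|g\|_{H^{-1}}^2+g^T(v-q).$$
Take $v=(1-1/T)x+x_*/T$. Then $P(v)<P(x)-2\delta$ and $v-q=(x_*-z)/T$. Since $\psi(a^+)\ge P(x)-\delta$,
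$$g^T(z-x_*)>T\Big(\delta+\tfrac12\|g\|_{H^{-1}}^2\Big)\ge T\sqrt{2\delta}\,\|g\|_{H^{-1}}=\sigma\|g\|_{\lambda H^{-1}}.$$
In particular $g\ne0$. The metric only increases during a run, so the inequality also holds for its final value $H$. Thus $(x_*,\lambda H^{-1})$ is admissible for all the cuts of the run.

We have $\|x_*-z_0\|^2\le2\Delta/\mu=4T\sigma^2$ and $\operatorname{tr}(\lambda H^{-1})\le d$. Theorem 1 therefore gives
$$\Psi_{\mathcal C}\le4T+\ln\det(H/\lambda)\le4T+T\ln2<5T-\tfrac1{10}.$$
So Lemma 1 finds a pair, and neither condition for ending the stage holds. This is a contradiction. ∎

We can now prove the main result.

**Theorem 2.** Under Assumption 1, with probability one Algorithm 1 satisfies
$$P(\tilde x_s)-P_*\le2^{-s}\Delta_0\qquad\text{for all }s.$$
For an absolute constant $C$, the expected number of queries in the first $s$ stages is at most
$$C\,s\,\log\kappa\cdot\min_{0\le k\le d}\big\{n+nk\log\kappa+\sqrt{n\kappa_k}\big\}.$$

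*Proof.* The first run is valid, and restarting with a doubled $T$ preserves validity. By Lemma 5 and induction, every run is valid and each completed stage satisfies the error bound.

By Theorem 1, $T$ is not doubled once it is at least $\max\{1,\sqrt{2\kappa_k/n},12k\ln(12\kappa)\}$ for some $k$. So at all times
$$T\le\bar T:=2\min_{0\le k\le d}\max\big\{1,\sqrt{2\kappa_k/n},\,12k\ln(12\kappa)\big\}.$$
Taking $k=0$ shows that $\log(\kappa\bar T)=O(\log\kappa)$.

A run has at most $8T$ descent steps, since each lowers $P(x)$ by at least $\Delta/(8T)$. It has at most $T+1$ metric updates. By Lemma 4, after $t\ge1$ cuts we have $\Psi_{\mathcal C}>t/8$, and the run continues only if $\Psi_{\mathcal C}\le5T$. So at most $40T$ normals are returned, which also justifies the use of Lemma 1.

A run therefore makes at most $50T$ calls, and by Lemma 3 its expected cost is $O(nT\log\kappa)$. In particular it terminates almost surely. The abandoned runs have distinct powers of two as parameters, and these sum to at most $\bar T$. The expected cost of $s$ stages is thus $O(sn\bar T\log\kappa)$. ∎

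When $F$ is $\mu$-strongly convex, as Luo et al. assume, $\Delta_0$ need not be supplied. With $x=\tilde x_0$, one pass computes
$$\Delta_0=P(x)-\min_v\big\{F(x)+\nabla F(x)^T(v-x)+\tfrac\mu2\|v-x\|^2+R(v)\big\}\ge P(x)-P_*.$$
If $v$ is the minimizer, (3) gives $P(x+(v-x)/\kappa)\le P(x)-\Delta_0/\kappa$. The conclusion then reads $P(\tilde x_s)-P_*\le\kappa2^{-s}(P(\tilde x_0)-P_*)$.

For linear models the saving also appears in the running time.

**Corollary 1.** Let $f_i(x)=\phi_i(\xi_i^Tx)$ and $R(x)=\frac\mu2\|x\|^2$. Suppose each $\phi_i$ is convex with a 1-Lipschitz derivative, and that both can be evaluated in constant time. Fix $k$, and let $\tau_k$ be the sum of all but the $k$ largest eigenvalues of $\frac1n\sum_i\xi_i\xi_i^T$. Put
$$\kappa'=2+2\max_i\|\xi_i\|^2/\mu,\qquad T_k=1+k\log\kappa'+\sqrt{\tau_k/(n\mu)}.$$
There is an absolute constant $c>0$ such that, if $T_k\le\min\{n,d\}^c$, then $s$ stages take $O(s\,nd\,T_k\log\kappa')$ expected arithmetic operations.

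*Proof.* In $O(ndk)$ operations, Frequent Directions (Ghashami et al., 2016) finds a subspace $V$ of dimension at most $k$ with $\sum_i\|\Pi\xi_i\|^2\le2n\tau_k$, where $\Pi$ projects onto $V^\perp$. Let $p$ be the equal mixture of the uniform distribution and the one proportional to $\|\Pi\xi_i\|^2$. If these norms all vanish, take $p$ uniform. Since $L_i(V)\le\|\Pi\xi_i\|^2$, we get $\kappa_k\le4\tau_k/\mu$ and $\kappa\le\kappa'$. Hence $\bar T=O(T_k)$.

After the $m$th metric update, apply a Householder reflection to the data and the stored vectors so that all curvature vectors lie in the first $m$ coordinates. This costs $O((n+T)d)$ and leaves $R$ unchanged. The reflections are undone at the end of the run.

The metric is now an $m\times m$ block together with a multiple of the identity. After $O(T^3)$ work per update, each product with $H^{\pm1}$ and each proximal step costs $O(d+T^2)$. Each cut costs $O(Td)+T^{O(1)}$ by Lemma 1. For small $c$, the total is $O(d)$ operations per query. ∎

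This is $\tilde O(nd(k+1)+d\sqrt{n\tau_k/\mu})$ per halving. The guarantee for accelerated variance reduction has the whole trace $\tau_0$ in place of $\tau_k$. The corollary applies to the logistic and squared hinge losses, whose second derivatives have no positive lower bound.

Finally, we show that the bound of Theorem 2 is optimal up to logarithms.

**Theorem 3.** Let $n\ge1$ and $K_0\ge K_1\ge\dots\ge3$, and put $N=\min_{k\ge0}\{n(k+1)+\sqrt{nK_k}\}$. Let $d$ be sufficiently large in terms of these numbers. Consider a randomized algorithm making at most $N/10^4$ queries, each of which also returns the component Hessian. There is an instance with $R=0$ and 1-strongly convex $C^2$ components such that:

- for $\mu=1$ and uniform $p$, we have $\kappa_k\le K_k$ for all $k$;
- the output $\hat x$ satisfies $P(\hat x)-P_*\le\frac12(P(0)-P_*)$ with probability less than $2/3$.

*Proof.* It suffices to give a random instance on which every deterministic algorithm succeeds with probability at most $5/8$. Let $T_*$ be the least positive integer with $K_{T_*}\le nT_*^2$, so that $N\le3nT_*$. Put $J=\lfloor(T_*-1)/18\rfloor$.

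If $J<2$, then $N\le108n$. Take $f_i(x)=\|x\|^2$, and add $-2n\zeta x_1$ to one uniformly random component, where $\zeta$ is a random sign. Success requires $\zeta\hat x_1>0$. With at most $n/4$ queries, this has probability at most $5/8$.

Now let $J\ge2$. Then $T_*\le54(J-1)$, so the algorithm makes at most $n(J-1)/40$ queries.

*The instance.* Draw a uniformly random orthonormal system $v_1,\dots,v_J$ and independent uniform indices $i_2,\dots,i_J$. Let $h$ vanish on $(-\infty,0]$ and satisfy $h''(t)=\max\{0,2-|4t-2|\}$. Then $0\le h'\le1$, $0\le h''\le2$ and $h(t)\ge t-1$. Set
$$r(x)=\sqrt{1+\|x\|^2},\qquad\gamma=\frac1{16nJ^2},\qquad c_j=v_{j-1}-v_j,$$
$$f_i(x)=\|x\|^2-2Jv_1^Tx+\frac n4\sum_{j:\,i_j=i}h\big(8J(c_j^Tx-\gamma r(x))\big).$$
We call the $j$th summand *link* $j$.

*The profile.* With $b_j=c_j-\gamma\nabla r$, link $j$ contributes
$$16nJ^2h''\,b_jb_j^T-2nJ\gamma h'\,\nabla^2r$$
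to the Hessian. We have $\|\nabla r\|\le1$, $0\preceq\nabla^2r\preceq I$ and $\sum_jc_jc_j^T\preceq4I$. It follows that
$$I\preceq\nabla^2f_i\preceq(3+256nJ^2)I.$$
Along directions orthogonal to $v_1,\dots,v_J$, the curvature is at most $2+32nJ^3\gamma^2\le3$. Thus $\kappa_k\le3\le K_k$ for $k\ge J$. For $k<J$,
$$\kappa_k\le324nJ^2\le n(T_*-1)^2<K_{T_*-1}\le K_k.$$

*The error.* We have $P(0)=0$ and $P_*\le P(\sum_jv_j)=-J$, so success requires $P(\hat x)\le-J/2$. If $v_J^Tx\le\gamma r(x)$, then $h(t)\ge t-1$ and telescoping give
$$P(x)\ge\|x\|^2-2J^2\gamma\,r(x)-J/4\ge-\tfrac18-J/4>-J/2.\tag{6}$$

*The information revealed.* Simulate the oracle with a counter $t$, initially 1. On a query $(i,x)$, increase $t$ by one if $t<J$ and $i=i_{t+1}$. Then answer using only the links $j\le t$.

A history ending with counter $t$ is determined by $v_1,\dots,v_t$ and the indices. Given these, each $v_j$ with $j>t$ is uniform on the unit sphere of a space of dimension $d-t$. For the next query point, or the output, Chebyshev's inequality gives
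$$\Pr\big(|v_j^Tx|>\gamma\|x\|/2\big)\le\frac4{(d-J)\gamma^2}.$$
If $d\ge J+40(N+1)J/\gamma^2$, then with probability at least $9/10$ none of these events occurs.

In that case, at a query made with counter $t$, all links $j\ge t+2$ vanish near the query point. Link $t+1$ either belongs to another component or is included in the answer. So the simulation agrees with the true oracle. If the final counter is below $J$, then (6) applies to the output.

When the counter first equals $t<J$, the index $i_{t+1}$ is uniform and independent of the history. So level $t$ is reached and left within $n/20$ queries with probability at most $1/20$. To reach $J$ within $n(J-1)/40$ queries, at least half of the $J-1$ levels must be left that quickly. By Markov's inequality this has probability at most $1/10$. The probability of success is therefore at most $1/5$. ∎

## 5 Conclusion

A proximal stochastic quasi-Newton method can remove $k$ unknown directions of large curvature at an additive cost of $\tilde O(k)$ passes per halving, while keeping the accelerated rate in the remaining directions. Smoothness and strong convexity suffice for this. In high dimension, the resulting bound is optimal for every curvature profile, up to powers of $\log\kappa$.

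The logarithmic factors may not be sharp. In particular, when discarding directions brings no benefit, our bound exceeds that of Allen-Zhu (2018) by a factor of $\log\kappa$.
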